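# One-Shot Distributed Learning with Any Number of Machines: Theory and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer learning splits $N$ examples among $m$ machines, $n$ per machine, and lets each machine send one message. Averaging the local estimates matches centralized learning only when $m$ is small enough. We remove this restriction and determine the communication needed to do so. For smooth, strongly convex problems with condition number $\kappa$, two vectors and about $\kappa$ examples per machine give the centralized rate for every $m$. For linear prediction without strong convexity, the number of vectors needed per machine depends on the smoothness of the loss. Up to logarithmic factors, it is $n$ for Lipschitz losses, $\sqrt n$ for smooth losses, and $1$ for curved losses with bounded third derivative, such as the logistic loss. The upper bounds are dimension-free. When $m\ge\sqrt N$, we prove matching lower bounds in high dimension for all one-shot protocols.

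## I. Introduction

A data set that is too large for one machine is commonly split into parts that are processed separately and combined once. Let $N=mn$ i.i.d. examples be divided into subsets $\mathcal S_1,\dots,\mathcal S_m$ of size $n$. The goal is to minimize
$$R(f)=\mathbb E_z[\ell(f,z)]+r(f)$$
over a Hilbert space $\mathcal H$. In a *one-shot protocol*, each worker sends a single message computed from its own subset, and a server outputs $\hat f\in\mathcal H$. The standard example is the average $\bar f$ of the local empirical risk minimizers.

For strongly convex risks and losses with Lipschitz Hessians, Zhang, Duchi and Wainwright [1] proved
$$\mathbb E\|\bar f-f_*\|^2=O\Big(\frac1N+\frac1{n^2}\Big).$$
This is the centralized rate if $m\le\sqrt N$. The results for kernel ridge regression in [2], [3] also restrict $m$. Liu, Li and Wang [4] assume only Lipschitz gradients. Up to logarithmic and covering factors, they state
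$$R(\bar f)-R(f_*)=O\Big(\frac{H_*}{n}+\frac1{n^2}\Big)-\Delta_{\bar f},\tag{1}$$
where $H_*=\mathbb E\,\ell(f_*,z)$ and $\Delta_{\bar f}$ measures the diversity of the local estimates. The positive part of (1) is the rate of a single machine. In the worst case averaging does no better, because it leaves the common bias of the local estimates intact [5].

We ask whether one round can reach the centralized rate for *any* number of machines, and how long the messages must be. The paper makes two contributions.

The first is a protocol with no restriction on $m$. Each worker sends a local model, an averaged gradient and $k$ examples. The server uses the ensemble of local models as a control variate. For smooth, strongly convex problems and $k\approx\kappa$, this gives
$$\mathbb E R(\hat f)-R(f_*)=O\Big(\frac{H_*}{N}+\frac1{nN}\Big),$$
which divides both positive terms of (1) by $m$.

The second is the optimal trade-off between risk and message length for linear prediction. Suppose the loss has smoothness order $s\in[1,3]$ and each message holds $k$ vectors. In high dimension and for $mk\ge n$, the minimax excess risk is
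$$\tilde\Theta\bigg(\sqrt{\frac{1+k_s/k}{N}}\bigg),\qquad 
k_s=\begin{cases}n^{1/s},&1\le s\le2,\\ n^{(3-s)/2},&2<s\le 3.\end{cases}\tag{2}$$
For $s>2$ the loss is also assumed to have curvature in the prediction. The condition $mk\ge n$ holds throughout the range $m\ge\sqrt N$.

At one end of (2), no one-shot protocol for the absolute loss improves substantially on shipping raw data or using one machine. At the other end, logistic regression reaches the centralized rate with polylogarithmically many vectors per machine.

Section II states the results and compares them with earlier work. Section III gives the algorithms, and Section IV concludes. The proofs are in Section V.

## II. Error Analysis of Distributed Learning

### A. Assumptions

Let $\mathcal H$ be separable, with unit ball $\mathbb B$, and put $\nu(f,z)=\ell(f,z)+r(f)$. For nonsmooth functions, $\nabla$ denotes a measurable choice of subgradient. In the upper bounds, $3$ divides $n$ and $1\le k\le n/3$. Implicit constants depend only on the parameters $s$ and $L\ge1$ below. A tilde hides powers of $\log N$.

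**Assumption 1 (strongly convex).** The functions $\ell(\cdot,z)\ge0$ and $r$ are convex, $\nu(\cdot,z)$ is $\tau$-smooth, and $R$ is $\eta$-strongly convex with minimizer $f_*$. We write $\kappa=\tau/\eta$.

**Assumption 2 (convex of order $s\in[1,2]$).** The function $\nu(\cdot,z)$ is convex, $\|\nabla\nu(f,z)\|\le L$ on $\mathbb B$, and
$$\|\nabla\nu(f,z)-\nabla\nu(f',z)\|\le L\|f-f'\|^{s-1}\quad\text{for all }f,f'\in\mathcal H.$$
Here $f_*$ minimizes $R$ over $\mathbb B$.

**Assumption 3 (linear model of order $s\in[1,3]$).** We have $z=(x,y)$ with $\|x\|\le1$, $\ell(f,z)=\phi(\langle f,x\rangle,y)$, and $r(f)=\frac\lambda2\|f\|^2$ with $0\le\lambda\le1$. Some minimizer $f_*$ of $R$ over $\mathcal H$ lies in $\mathbb B$. The function $\phi(\cdot,y)$ is convex. For $t,t'\in[-1,1]$ it satisfies $|\phi'(t,y)|\le L$ and the following.

- If $s\le2$, then $|\phi'(t,y)-\phi'(t',y)|\le L|t-t'|^{s-1}$.
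- If $s>2$, then $\phi''(t,y)\ge1/L$ and $|\phi''(t,y)-\phi''(t',y)|\le L|t-t'|^{s-2}$. In addition, $\phi'(\cdot,y)$ is $L$-Lipschitz on $\mathbb R$.

The hinge and absolute losses have order $1$. The Huber and squared hinge losses have order $2$. The logistic and square losses have order $3$. The model need not be well specified, and the spectrum of the covariance of $x$ is unrestricted.

Assumption 3 implies Assumption 2 with order $\min(s,2)$ and a larger $L$. To see this, continue $\phi$ linearly outside $[-1,1]$, and continue $r$ linearly in $\|f\|$ outside $\mathbb B$. Neither change affects $R$ on $\mathbb B$.

### B. Centralized Rates for Any Number of Machines

**Theorem 1.** Let Assumption 1 hold. Take any learner whose expected excess risk on $n/3$ examples is at most $\varepsilon_0$. There is a one-shot protocol, in which each worker sends two vectors and $k$ examples, such that for every $m$
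$$\mathbb ER(\hat f)-R(f_*)\le\frac{36\,\kappa H_*}{N}+\frac{72\,\kappa\,\varepsilon_0}{mk}.$$

**Corollary 1.** With stochastic gradient descent (SGD) as the local learner and $k=\lceil\kappa\rceil$,
$$\mathbb ER(\hat f)-R(f_*)=O\Big(\frac{\kappa H_*}{N}+\frac{\tau\kappa\|f_*\|^2}{nN}\Big).$$

**Theorem 2.** Under Assumption 2 there is a one-shot protocol, in which each worker sends two vectors and $k$ examples, such that for every $m$
$$\mathbb ER(\hat f)-R(f_*)=O\bigg(\sqrt{\frac{1+n^{1/s}/k}{N}}\bigg).$$

In particular, $\sqrt n$ examples per worker suffice for every smooth convex problem in this class.

**Theorem 3.** Under Assumption 3 with $2<s\le3$ there is a one-shot protocol, in which each worker sends $O(\log^2n)$ vectors and $k$ examples, such that for every $m$
$$\mathbb ER(\hat f)-R(f_*)=\tilde O\bigg(\sqrt{\frac{1+n^{(3-s)/2}/k}{N}}\bigg).$$
Moreover, plain averaging of one suitable vector per worker has expected excess risk $\tilde O(N^{-1/2}+n^{-(s-1)/2})$.

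### C. Linear Space

Let $\mathcal H=\mathbb R^d$, and suppose that an example occupies $O(d\log(Nd))$ bits. Each transmitted vector can be rounded toward zero, to accuracy $N^{-10}$, before the worker uses it further. It then also occupies $O(d\log(Nd))$ bits, and Theorems 2 and 3 change only in their constants.

The next theorem allows arbitrary computation and shared randomness. The server may even hold one of the subsets in full.

**Theorem 4.** Let $N$ be sufficiently large and $1\le k\le N$. In each case below there is a loss such that every one-shot protocol with $kd$-bit messages satisfies the stated bound for some distribution on $O(d\log(Nd))$-bit examples.

(i) Let $s\in[1,3]$ and $d\ge(mk+n)\log^{26}N$. For a suitable known $\lambda$, Assumption 3 holds with $L=4$, and
$$\mathbb ER(\hat f)-R(f_*)=\tilde\Omega\bigg(\sqrt{\frac{k_s}{n(mk+n)}}\bigg).$$
For $s=1$ the bound also holds for the absolute loss with labels in $[-1,1]$.

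(ii) Let $n^{-1/2}\le\lambda\le1$ and $d\ge\lambda^{-1}\log^4N$. Assumption 3 holds with $s=2$ and $L=4$, Assumption 1 holds with $\eta=\lambda$, $\tau=5$ and $H_*\le2$, and
$$\mathbb ER(\hat f)-R(f_*)=\tilde\Omega\Big(\frac{\kappa^2}{n(mk+n)}\Big).$$

In case (ii), local SGD has $\varepsilon_0=O(\kappa/n)$. The second term of Theorem 1 is therefore tight up to logarithms when $mk\ge n$. About $\kappa$ vectors per worker are then necessary for the rate $\kappa/N$.

The term $N^{-1/2}$ is unavoidable even without communication limits. This is the classical Assouad bound for the square loss, with $x$ uniform on $\lceil\sqrt N\rceil$ basis vectors and conditional means of size $N^{-1/4}$. Together with Theorems 2–4, it gives the following.

**Corollary 2.** Let $L\ge4$, $N^2\le d\le N^{O(1)}$ and $mk\ge n$. The minimax excess risk over linear models of order $s$, for one-shot protocols with $\tilde O(kd)$-bit messages, is given by (2). For $s=1$ it is $\tilde\Theta((n+mk)^{-1/2})$, with no condition on $mk$.

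### D. Reproducing Kernel Hilbert Space

Theorems 1–3 do not involve the dimension. They apply to any kernel with $K(\mathbf x,\mathbf x)\le1$ by taking $x=K(\mathbf x,\cdot)$. A transmitted vector is then a function, the same unit of communication as in [2]–[4].

For example, consider kernel logistic regression with $\|f_*\|\le1$. One round with $O(\log^2n)$ functions and one example per worker gives excess risk $\tilde O(N^{-1/2})$ for every $m$. No eigenvalue or covering number condition is needed.

### E. Comparison with Related Work

The guarantees in [1]–[4] all restrict $m$. The bootstrap correction in [1] improves $n^{-2}$ to $n^{-3}$ under additional smoothness, but a restriction remains.

The closest work on arbitrary one-shot protocols is by Salehkaleybar, Sharifnassab and Golestani [6]. For smooth, strongly convex problems and $B$-bit messages, their optimal estimation error contains a term of order $n^{-1/2}(mB)^{-1/d}$. In high dimension this is essentially the error of one machine. Their model allows a single loss function to be too complex to transmit. Theorem 1 shows that the curse of dimensionality disappears once a few examples fit in a message.

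Arjevani and Shamir [7] prove a one-round lower bound for related quadratics that do not come from i.i.d. data. Lower bounds based on mean estimation [8] require about one vector per machine, whereas Theorem 4 requires polynomially many. Related obstructions appear in non-interactive learning with one example per party [9] and in subspace sketching [10].

Several of our tools are borrowed.

- The gradient correction is that of SVRG [11]. Its distributed relatives [5], [12], [13] communicate a common reference point before collecting gradients. Here every worker chooses its own. Han and Liu [14] use a different control variate at the server to aggregate probabilistic models.
- The SGD analyses follow [15] and [16].
- Theorem 3 combines constant-step SGD on a quadratic model [17], the small bias of such iterates [18], Newton steps along a regularization path [19], and a variant of Lepski's method [20].
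- Inequality (13) is the Gaussian case of the quantized Fisher information bound in [21].

## III. Distributed Learning with Control Variates

### A. General Hypothesis Space

**Algorithm 1.** Worker $i$ splits $\mathcal S_i$ into three equal parts.

1. From the first part it builds a map $C_i:\mathcal Z\to\mathcal H$, described by a few vectors.
2. It computes the mean $g_i$ of $C_i(z)$ over the second part.
3. It sends $C_i$, $g_i$, and $k$ examples from the third part.

The server forms $\bar C=\frac1m\sum_iC_i$ and $\bar g=\frac1m\sum_ig_i$. It makes one SGD pass over the $M=mk$ received examples, using the directions
$$v_t=\nabla\nu(f_t,z_t)-\bar C(z_t)+\bar g .$$
It outputs an average of the iterates. Step sizes and weights are specified in Section V.

For Theorems 1 and 2, $C_i(z)=\nabla\nu(\hat f_i,z)$, where $\hat f_i$ is the local estimate. In Theorems 2 and 3, the server returns the plain average of the local estimates in the parameter ranges where that already meets the bound.

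### B. Curved Linear Models

For a *pilot* function $p(x)\in[-1,1]$, define the linearized derivative
$$\psi_p(t,z)=\phi'(p(x),y)+\phi''(p(x),y)\,(t-p(x)).$$
Let $\mathrm{Run}(p,\gamma,\alpha)$ be the last iterate of $T$ steps, on fresh examples, of
$$w_{t+1}=w_t-\alpha\big[\psi_p(\langle w_t,x_t\rangle,z_t)x_t+(\lambda+\gamma)w_t\big],\qquad w_0=0.\tag{3}$$
The constants $c,\theta,\alpha_0,C_1$ and the threshold $\gamma_{\rm end}$ are fixed in Section V. Put $\alpha_j=4^{-j}\alpha_0$ and $\sigma_j=2\sqrt{C_1\alpha_j}$. Let $j_*$ be the first index with $\alpha_{j_*}\le T^{-1/2}$.

**Algorithm 2 (construction of $C_i$).** Start with $p=0$ and $\gamma=1/c$. While $\gamma\ge\gamma_{\rm end}$, repeat the following.

1. For each $j\le j_*$, make $O(\log n)$ independent calls to $\mathrm{Run}(p,\gamma,\alpha_j)$. Let $I_j(x)$ be the interval of radius $2\sigma_j$ around the median of their predictions at $x$.
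2. Define $p'(x)$ by projecting $0$ successively onto $I_{j_*}(x),\dots,I_0(x)$ and $[-2,2]$.
3. Replace $p$ by $p'$ clipped to $[-1,1]$, and replace $\gamma$ by $(1-\theta)\gamma$.

Finally, set $\hat f_i=\mathrm{Run}(p,\gamma,\alpha_0\min\{1,\sqrt{m/n}\})$ and $C_i(z)=\psi_p(\langle\hat f_i,x\rangle,z)\,x$.

There are $O(\log^3n)$ runs, so we take $T=\Theta(n/\log^3n)$. The last pilot is described by the $O(\log^2n)$ vectors of the last stage.

### C. Complexity

For linear models in $\mathbb R^d$ with SGD as the local learner, each worker makes one pass over its data in time $\tilde O(nd)$. The server needs time $\tilde O(m^2kd)$. In Theorems 1 and 2 it may replace $\bar C(z_t)$ by $C_i(z_t)$ for a fresh uniformly random $i$. The same proofs apply, and the time drops to $O(mkd)$.

## IV. Conclusion

One round of communication attains the centralized rate for any number of machines. The required message length is governed by the condition number, or by the smoothness of the loss as in (2).

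The results have limits. The bounds are in expectation, and the protocol reveals a few raw examples. The lower bounds concern the regularized risk. For $s>1$ they use a constructed loss of the given order, and we have not shown that they are tight when $mk<n$.

## V. Proof

### A. The Key Idea

Condition on the first two parts of every subset, and define
$$e=\bar g-\mathbb E_z\bar C(z),\qquad \Delta=\operatorname{Var}_z\big(\nabla\nu(f_*,z)-\bar C(z)\big).$$
Here the variance of a vector is its mean squared distance from its mean. The direction $v_t$ has conditional mean $\nabla R(f_t)+e$, *whatever the bias of the local estimates*. Since $e$ is an average of $N/3$ conditionally independent centered terms,
$$\mathbb E\|e\|^2\le\frac3N\,\mathbb E\|C_1(z)\|^2.\tag{4}$$

The local bias now affects only the variance $\Delta$, and the server's pass divides this by $mk$. Within $\Delta$, the common bias of the maps $C_i$ counts in full, while their diversity is divided by $m$. Algorithm 2 exploits this by accepting highly variable local estimates in exchange for a very small bias.

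For the lower bound, we make the optimum depend on one linear combination of the feature vectors. Its coefficients oscillate with a parameter that no single worker can estimate accurately. A worker therefore cannot tell which combination to send.

### B. Proof of Theorem 1 and Corollary 1

Smoothness and convexity give
$$\mathbb E_z\|\nabla\nu(f,z)-\nabla\nu(f_*,z)\|^2\le2\tau\,(R(f)-R(f_*)).\tag{5}$$
The loss $\ell$ is nonnegative and $\tau$-smooth, and $\nabla R(f_*)=0$. Hence
$$\mathbb E\|\nabla\nu(f_*,z)\|^2\le\mathbb E\|\nabla\ell(f_*,z)\|^2\le2\tau H_*.$$
By (4), (5) and Jensen's inequality,
$$\mathbb E\Delta\le2\tau\varepsilon_0,\qquad\mathbb E\|e\|^2\le\frac{12\tau(H_*+\varepsilon_0)}N.$$

Let $t_0=24\kappa$ and $\alpha_t=4/(\eta(t+t_0))\le1/(6\tau)$. The server iterates $f_{t+1}=f_t-\alpha_tv_t$. Write $\rho_t$ and $\varepsilon_t$ for the conditional expectations of $\|f_t-f_*\|^2$ and $R(f_t)-R(f_*)$.

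By (5), the conditional second moment of $v_t$ is at most $3(2\tau\varepsilon_t+\Delta+\|e\|^2)$. Also,
$$2|\langle e,f_t-f_*\rangle|\le\tfrac\eta2\|f_t-f_*\|^2+\tfrac2\eta\|e\|^2.$$
With strong convexity, these give
$$\rho_{t+1}\le(1-\eta\alpha_t/2)\rho_t-\alpha_t\varepsilon_t+3\alpha_t^2\Delta+3\alpha_t\|e\|^2/\eta .$$

Multiply by $(t+t_0-1)/\alpha_t$ and sum over $t\le M$. The terms in $\rho_t$ telescope. Let $\hat f$ be the average of the $f_t$ with weights $t+t_0-1$, whose sum is $W\ge\max(Mt_0,M^2/2)$. Its conditional excess risk is at most
$$\frac{\eta t_0^2\rho_1}{4W}+\frac{24\Delta}{\eta M}+\frac{3\|e\|^2}{\eta}.\tag{6}$$

Start from $f_1=\frac1m\sum_i\hat f_i$, so that $\eta\,\mathbb E\rho_1\le2\varepsilon_0$. The three terms of (6) then have expectations at most $12\kappa\varepsilon_0/M$, $48\kappa\varepsilon_0/M$ and $36\kappa(H_*+\varepsilon_0)/N$. Since $N\ge3M$, Theorem 1 follows.

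For the corollary, apply (6) to local SGD, with $\bar C=0$, $e=0$, $f_1=0$ and $n/3$ steps. This gives $\varepsilon_0=O(\kappa H_*/n+\tau\kappa\|f_*\|^2/n^2)$. ∎

### C. Proof of Theorem 2

The lemmas in this and the next two subsections are proved at the end of the section. Put $\beta=2(s-1)/s\in[0,1]$.

**Lemma 1.** Under Assumption 2, every $f\in\mathbb B$ satisfies
$$\mathbb E_z\|\nabla\nu(f,z)-\nabla\nu(f_*,z)\|^2\le(1+L)^2(R(f)-R(f_*))^\beta.\tag{7}$$
If $\mathbb E\Delta\le\Delta_0$, then projected SGD at the server attains expected excess risk
$$O\big(M^{-s/2}+\sqrt{\Delta_0/M}+\mathbb E\|e\|\big).$$

Each worker runs projected SGD and obtains $\hat f_i\in\mathbb B$ with expected excess risk $O(n^{-1/2})$. If $M<k_s$, the average of the $\hat f_i$ already meets the claimed bound, because $n^{-1/2}\le\sqrt{k_s/(nM)}$.

Suppose $M\ge k_s$. By (7) and Jensen's inequality, $\mathbb E\Delta=O(n^{-\beta/2})=O(k_s/n)$. By (4), $\mathbb E\|e\|=O(N^{-1/2})$. Finally,
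$$M^{-s/2}\le M^{-1/2}k_s^{-(s-1)/2}=\sqrt{k_s/(nM)}.$$
Since $nM=Nk$, Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

We may assume that $n$ exceeds a constant. Otherwise the first claim follows from Theorem 2, and the zero vector satisfies the second.

Let $q=2(s-1)\in(2,4]$. Identify $f$ with the function $x\mapsto\langle f,x\rangle$, and write $\|\cdot\|_2$ and $\|\cdot\|_q$ for norms under the data distribution. Since $\|x\|\le1$,
$$\|f\|_q^q\le\|f\|^{q-2}\|f\|_2^2.\tag{8}$$

Given $p$ and $\gamma>0$, put $A=\mathbb E[\phi''(p(x),y)\,x\otimes x]+(\lambda+\gamma)I$. Then
$$\|f\|_A^2:=\langle f,Af\rangle\ge\|f\|_2^2/L+(\lambda+\gamma)\|f\|^2.$$
Let $f^+$ be the solution of $\mathbb E[\psi_p(\langle f,x\rangle,z)x]+(\lambda+\gamma)f=0$.

**Lemma 2.** There are constants $\alpha_0,C_1$ such that, for $\alpha\le\alpha_0$ and $\gamma\le1/c$, the output $w$ of $\mathrm{Run}(p,\gamma,\alpha)$ always satisfies $\|w\|=O(T)$. If $\|f^+\|\le2$, then $\|\mathbb Ew\|\le2$ and
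$$\|\mathbb Ew-f^+\|_A^2\le\frac4{\alpha T},\qquad\operatorname{Cov}(w)\preceq C_1\alpha I,\qquad(\lambda+\gamma)\operatorname{tr}\operatorname{Cov}(w)\le C_1\alpha.$$

**Lemma 3.** If $\|f^+\|\le2$, then with probability $1-O(n^{-8})$ the function $p'$ in Algorithm 2 satisfies $\|p'-f^+\|_q^q=O(T^{-q/4}\log T)$.

*Step 1: the regularization path.* Let $f_\gamma$ minimize $R+\frac\gamma2\|\cdot\|^2$, with $f_0=f_*$. Then $\|f_\gamma\|\le\|f_*\|\le1$.

For $0\le\gamma'<\gamma$, put $u=f_\gamma-f_{\gamma'}$. The optimality conditions give
$$\nabla R(f_\gamma)-\nabla R(f_{\gamma'})+\gamma u=(\gamma'-\gamma)f_{\gamma'}.$$
Take the inner product with $u$ and use $\phi''\ge1/L$ on $[-1,1]$. This yields
$$\|u\|_2^2/L+(\lambda+\gamma)\|u\|^2\le(\gamma-\gamma')\|u\|\le(\gamma-\gamma')^2/\gamma.\tag{9}$$
For $\gamma'=(1-\theta)\gamma$, inequality (8) now gives $\|u\|_q^q\le L\theta^q\gamma$.

*Step 2: one Newton step.* Define the remainder
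$$\varrho(z)=\phi'(\langle f_\gamma,x\rangle,y)-\psi_p(\langle f_\gamma,x\rangle,z).$$
We have $|\varrho|\le L|p-f_\gamma|^{s-1}$ and $A(f^+-f_\gamma)=\mathbb E[\varrho x]$. By Cauchy–Schwarz,
$$\|f^+-f_\gamma\|_A^2\le L\|\varrho\|_2^2\le L^3\|p-f_\gamma\|_q^q.\tag{10}$$

Call $(p,\gamma)$ *accurate* if $\|p-f_\gamma\|_q^q\le c\gamma$. For an accurate pair, (8) and (10) give
$$\|f^+-f_\gamma\|^2\le L^3c,\qquad\|f^+-f_\gamma\|_q^q\le(L^3c)^{(q-2)/2}L^4\,c\gamma.$$
Since $q>2$, we can choose $c$ so small that $\|f^+\|\le2$ and the last bound is at most $6^{-q}c\gamma$.

*Step 3: induction.* Choose $\theta\le1/2$ with $L\theta^q\le6^{-q}c$. Choose $\gamma_{\rm end}=\Theta(T^{-q/4}\log T)$ so that the bound in Lemma 3 is at most $6^{-q}c\gamma_{\rm end}$.

The initial pair $(0,1/c)$ is accurate. Suppose that $(p,\gamma)$ is accurate, $\gamma\ge\gamma_{\rm end}$, and the event of Lemma 3 occurs. The triangle inequality through $f^+$ and $f_\gamma$ gives
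$$\|p'-f_{\gamma'}\|_q\le\tfrac12(c\gamma)^{1/q}\le(c\gamma')^{1/q}.$$
Clipping to $[-1,1]$ does not increase this distance. There are $O(\log n)$ stages, so the final pair is accurate with probability $1-O(n^{-7})$. Its parameter satisfies $\gamma<\gamma_{\rm end}=\tilde O(k_s/n)$.

*Step 4: the final run.* Condition on an accurate final pair. Let $\alpha$ be the last step size, and let $\bar w$ be the conditional mean of $\hat f_i$. Lemma 2, (10), and (9) with $\gamma'=0$ give
$$\|\bar w-f_*\|_2^2+\lambda\|\bar w-f_*\|^2+\|\psi_p(\langle\bar w,x\rangle,z)-\phi'(\langle f_*,x\rangle,y)\|_2^2=O\Big(\gamma+\frac1{\alpha T}\Big).$$
For the third term, the difference inside the norm equals
$$\phi''(p(x),y)\langle\bar w-f_\gamma,x\rangle-\varrho+\phi'(\langle f_\gamma,x\rangle,y)-\phi'(\langle f_*,x\rangle,y).$$

By Lemma 2, the fluctuation $\hat f_i-\bar w$ contributes $O(\alpha)$ to each of the three squared norms. Given the pilots, these fluctuations are centered and independent across workers. Averaging therefore reduces their contribution to $O(\alpha/m)$.

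Inaccurate pairs contribute $O(n^2\cdot n^{-7})$ in expectation. Also, $R(f)-R(f_*)\le\frac L2\|f-f_*\|_2^2+\frac\lambda2\|f-f_*\|^2$. Hence both $\mathbb E\Delta$ and the expected excess risk of $\frac1m\sum_i\hat f_i$ are
$$O\Big(\gamma+\frac1{\alpha T}+\frac\alpha m\Big)=\tilde O\Big(\frac{k_s}n+\frac1{\sqrt N}\Big).$$

This proves the claim about averaging. It also proves the main claim when $k_s/n\le\max(N^{-1/2},1/M)$.

In the remaining case, $\mathbb E\Delta=\tilde O(k_s/n)$ and $1/M\le\sqrt{k_s/(nM)}$. Lemma 2 gives $\mathbb E\|C_1(z)\|^2=O(1)$, so $\mathbb E\|e\|=O(N^{-1/2})$ by (4). Lemma 1 with order $2$ completes the proof. ∎

### E. Proof of Theorem 4

Put $\Lambda=\log N$ and $\bar s=\min(s,2)$. Call a quantity *negligible* if it is eventually smaller than every power of $1/N$.

*Step 1: parameters.* Choose:

| | $\delta$ | $a$ | $D$ | $\lambda$ |
|---|---|---|---|---|
| (i) | $\Lambda^{-4}n^{-1/(2\bar s)}$ | $\Lambda^{-4}\delta^{s-1}$ | $\lceil\Lambda^3n^{1/\bar s}\rceil$ | $a/\sqrt J$ |
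| (ii) | $\Lambda^{-7}(\lambda n)^{-1/2}$ | $\delta$ | $\lceil\Lambda^3/\lambda\rceil$ | given |

Here $J$ is the least multiple of $D$ that is at least $\Lambda^{25}(mk+n)$. Put $d'=d-D$, $h=1+2a/\delta$ and $h'=h+4\lambda D$. For large $N$ we have $d'\ge d/2$, $\lambda\ge N^{-2}$, and
$$16\Lambda\delta\sqrt D\le1,\quad4\Lambda^3h'\delta\max\{1,\sqrt{n/D}\}\le1,\quad a\le\lambda\sqrt J,\quad2h\le\lambda\min(J,d').\tag{11}$$
To check (11) in case (i), use
$$h'\delta\le\delta+6a\le7\Lambda^{-4}n^{-(\bar s-1)/(2\bar s)},\qquad h/a\le3\Lambda^{12}\sqrt n,\qquad d'\ge J.$$
In case (ii), use $h=3$, $h'\le9\Lambda^3$ and $\max(1,n/D)\le\lambda n$.

We prove a lower bound of order $a^2/(\lambda J)$. In both cases this is the claimed bound, and it is at least $N^{-4}$.

*Step 2: the loss.* Let $\Psi(0)=1$ and
$$\Psi'(t)=(2-\sin t)\min\{1,(\Lambda^2+1-|t|)_+\}.$$
Then $\Psi(t)=2t+\cos t$ for $|t|\le\Lambda^2$. Also, $0\le\Psi'\le3$, the function $\Psi'$ is $4$-Lipschitz, and $\Psi$ varies by at most $7\Lambda^2$. Define
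$$\phi(t,y)=2+\frac{t^2}2-yt+a\delta\int_0^{t/\delta}\Psi .$$
We have $1\le\phi''\le1+3a/\delta\le2h$.

For $|y|\le1$, the bounds on $\Psi$ give $\phi\ge0$ and the conditions on $\phi$ in Assumption 3 with $L=4$. Indeed, in case (i) the oscillating term adds at most $7\Lambda^2a/\delta^{s-1}=o(1)$ to the Hölder constant. In case (ii), $\phi''\le4$, so $\tau=5$ is valid, and $H_*\le R(0)=2$.

*Step 3: the distribution.* Fix unit vectors $b_1,\dots,b_J\in\mathbb R^D$ such that
$$\frac1J\sum_lb_lb_l^\top=\frac ID,\qquad|\langle b_l,b_{l'}\rangle|\le\frac\Lambda{\sqrt D}\quad(l\ne l').$$
A union of $J/D$ independent random orthonormal bases has these properties with high probability.

Draw independent hidden parameters $g\sim\mathcal N(0,I_D)$ and $\Theta_1,\dots,\Theta_J\sim\mathcal N(0,I_{d'})$. To generate an example, independently draw a uniform index $l$, a uniform sign $\varsigma$, and standard Gaussians $Z\in\mathbb R^{d'}$ and $\zeta\in\mathbb R$. Set
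$$x=\Big(\frac{\varsigma b_l}2,\ \frac{\Theta_l+Z}{4\sqrt{d'}}\Big),\qquad y=\varsigma h'\Lambda\delta\langle g,b_l\rangle+\frac\zeta\Lambda.$$
Define
$$f^\circ=(2\Lambda\delta g,0),\qquad\chi_l=\cos(\Lambda\langle g,b_l\rangle),\qquad G=\frac a{4J\sqrt{d'}}\sum_l\chi_l\Theta_l .$$
Since $\mathbb E\chi_l^2\ge1/2$, we have $\mathbb E\|G\|^2\ge a^2/(32J)$.

Call $(g,\Theta)$ *regular* if all of the following hold:

- $|\langle g,b_l\rangle|\le\Lambda$ and $\|\Theta_l\|\le\frac32\sqrt{d'}$ for every $l$;
- the matrix with rows $\Theta_l$ has operator norm at most $3\sqrt{\max(J,d')}$;
- $\|f^\circ\|\le1/4$ and $\|G\|\le\lambda/2$.

By Gaussian concentration and (11), regularity fails with negligible probability.

*Step 4: reduction to estimating $G$.* For regular parameters,
$$\phi'(\langle f^\circ,x\rangle,y)=\varsigma(h-h')\Lambda\delta\langle g,b_l\rangle+a\chi_l-\zeta/\Lambda.$$
Multiply by $x$ and take expectations. In the first $D$ coordinates only the first term survives, and it cancels the gradient of the regularizer. In the other coordinates only the second term survives. Thus $\nabla R(f^\circ)=(0,G)$.

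The last $d'$ coordinates of $x$ have second moment matrix at most $I/\min(J,d')$. By (11), $R$ is $2\lambda$-smooth in those coordinates. Therefore
$$R\big(f^\circ-(0,G/(2\lambda))\big)\le R(f^\circ)-\|G\|^2/(4\lambda).$$

Now replace any example violating $\|x\|\le1$ or $|y|\le1$ by $(0,0)$. This happens with negligible probability. Also round all coordinates toward zero to $O(\log(Nd))$ bits. Workers can make both changes themselves, so they create no information.

For the modified distribution, the last two conclusions hold up to an error of $N^{-10}$. Strong convexity gives $\|f_*-f^\circ\|\le(\|G\|+N^{-10})/\lambda$, so $f_*\in\mathbb B$. The instance therefore satisfies the required assumptions.

Let $\hat v$ be the last $d'$ coordinates of $\hat f$. Using strong convexity at $f^\circ$ again, we obtain
$$R(\hat f)-R(f_*)\ge\frac{\|G\|^2}{4\lambda}+\langle G,\hat v\rangle+\frac\lambda4\|\hat v\|^2-O(N^{-10}).$$
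Since $\|G\|\le\lambda/2$, this remains true if $\hat v$ is replaced by $0$ whenever $\|\hat v\|>2$. After that replacement, irregular parameters contribute negligibly to the expectation of the right side.

Let $\mathcal I$ consist of $g$, all triples $(l,\varsigma,y)$, all random coins, and everything the server receives or holds. The vector $\hat v$ is a function of $\mathcal I$. Completing the square shows that, for some regular $(g,\Theta)$, the expected excess risk is at least
$$\frac{a^2}{128\lambda J}-\frac1\lambda\,\mathbb E\big\|\mathbb E[G\mid\mathcal I]\big\|^2-O(N^{-10}).\tag{12}$$

**Lemma 4.** $\mathbb E\|\mathbb E[G\mid\mathcal I]\|^2\le a^2/(\Lambda J)$.

By Lemma 4, (12) is $\Omega(a^2/(\lambda J))$, as required.

*Step 5: the absolute loss.* Let $s=1$. Each worker can replace a label $y$ by a random label $Y\in[-1,1]$ with distribution function $\frac12+\frac18\phi'(t,y)$ on $[-1,1)$. Then $\mathbb E|t-Y|=\phi(t,y)/4+\text{const}$ on $[-1,1]$.

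With regularization parameter $\lambda/4$, the new risk equals $R/4$ on $\mathbb B$, up to a constant. Step 4 used the modified risk outside $\mathbb B$ only through strong convexity. The same bound follows. ∎

### F. Proof of Lemma 1

For $s=1$, (7) is immediate. For $s>1$, let $B_z(f)\ge0$ be the Bregman divergence of $\nu(\cdot,z)$ from $f_*$, and let $u=\nabla B_z(f)$. Moving a distance $t$ from $f$ in the direction $-u$ gives
$$0\le B_z(f)-t\|u\|+Lt^s.$$
Taking $t=B_z(f)^{1/s}$ gives $\|u\|\le(1+L)B_z(f)^{(s-1)/s}$. Since $\mathbb EB_z(f)\le R(f)-R(f_*)$, Jensen's inequality proves (7).

Start from $f_1=0$, and let $f_{t+1}$ be the projection of $f_t-\alpha v_t$ onto $\mathbb B$. Put $b=\mathbb E_z\nabla\nu(f_*,z)+e$. The projection inequality and Young's inequality give
$$\langle v_t,f_t-f_*\rangle\le\frac{\|f_t-f_*\|^2-\|f_{t+1}-f_*\|^2}{2\alpha}+\frac\alpha2\|v_t-b\|^2+\langle b,f_t-f_{t+1}\rangle.$$
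The vector $v_t-b$ is $\nabla\nu(f_t,z_t)-\nabla\nu(f_*,z_t)$ plus a centered vector of variance $\Delta$.

Let $\bar\varepsilon$ be the mean expected excess risk of $f_1,\dots,f_M$. Summing over $t$ and using (7) gives
$$\bar\varepsilon\le\frac1{2\alpha M}+\alpha\big((1+L)^2\bar\varepsilon^{\,\beta}+\Delta_0\big)+4\,\mathbb E\|e\|+\frac{2L}M.$$
Choose
$$\alpha=\min\Big\{\frac{M^{s/2-1}}{2(1+L)^2},\ \frac1{\sqrt{M\Delta_0}}\Big\}.$$
Either $\bar\varepsilon\le M^{-s/2}$, or $\alpha(1+L)^2\bar\varepsilon^{\,\beta}\le\bar\varepsilon/2$. In both cases $\bar\varepsilon$ obeys the claimed bound. By convexity, so does the excess risk of the averaged iterate. ∎

### G. Proof of Lemma 2

Take $\alpha_0\le1/(L+1+1/c)$. Each step of (3) is then a nonexpansive linear map plus a bounded vector, so $\|w\|=O(T)$.

The mean satisfies $\mathbb Ew_t=f^+-(I-\alpha A)^tf^+$. This gives $\|\mathbb Ew_t\|\le2$. It also gives the bias bound, since $u(1-\alpha u)^{2T}\le1/(\alpha T)$ for $0\le u\le1/\alpha$.

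Let $V_t=\operatorname{Cov}(w_t)$ and suppose $V_t\preceq I$. For every fixed $z$, the second moment of $\psi_p(\langle w_t,x\rangle,z)$ is then at most a constant $C_2$. The noise in step $t$ therefore has covariance at most
$$C_2\,\mathbb E[x\otimes x]\preceq C_1A,\qquad C_1=LC_2,$$
and trace at most $C_1$. Hence
$$V_{t+1}\preceq(I-\alpha A)V_t(I-\alpha A)+\alpha^2C_1A,$$
$$\operatorname{tr}V_{t+1}\le(1-\alpha(\lambda+\gamma))\operatorname{tr}V_t+\alpha^2C_1 .$$
If also $\alpha_0\le1/C_1$, both covariance bounds follow by induction from $V_0=0$. ∎

### H. Proof of Lemma 3

Fix $j$ and $x$. By Lemma 2 and Chebyshev's inequality, one run predicts within $\sigma_j$ of its mean with probability at least $3/4$. The median of $O(\log n)$ runs does so with probability at least $1-n^{-10}$.

Apply Markov's inequality and a union bound over $j$. With probability $1-O(n^{-8})$, every median fails on a set of $x$ of measure at most $1/n$.

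By Lemma 2, the mean prediction differs from $f^+(x)$ by more than $\sigma_j$ on a set of measure at most $4L/(\alpha_jT\sigma_j^2)$. Since $\alpha_j=\Theta(\sigma_j^2)$,
$$\mathbb P_x\big(f^+(x)\notin I_j(x)\big)=O\big(1/(T\sigma_j^4)\big).$$

Projection onto an interval that contains $f^+(x)$ cannot increase the error. If $I_0(x),\dots,I_j(x)$ all contain $f^+(x)$, the final error is therefore at most $4\sigma_j$. Summing a geometric series gives
$$\mathbb P_x(|p'-f^+|>4\sigma_j)=O\big(1/(T\sigma_j^4)\big).$$
The error never exceeds $4$. Since $\sigma_0=\Theta(1)$, $\sigma_{j_*}=\Theta(T^{-1/4})$ and $q\le4$,
$$\|p'-f^+\|_q^q=O\Big(\sigma_{j_*}^q+\frac1T\sum_{j\le j_*}\sigma_j^{q-4}\Big)=O(T^{-q/4}\log T).\qquad∎$$

### I. Proof of Lemma 4

Index all $N$ examples by $t$, and condition on $g$ and all triples $(l_t,\varsigma_t,y_t)$. The Gaussian vector $\Theta_l-\sum_{t:l_t=l}Z_t$ is uncorrelated with every observed vector $\Theta_{l_t}+Z_t$. It is therefore independent of the data, and
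$$\mathbb E\Big[\sum_l\chi_l\Theta_l\,\Big|\,\mathcal I\Big]=\mathbb E\Big[\sum_t\chi_{l_t}Z_t\,\Big|\,\mathcal I\Big].$$
Conditioning further on $\Theta$ can only increase the mean squared norm of the right side.

For worker $i$, let $Z^{(i)}\in\mathbb R^{n\times d'}$ be its noise matrix and $\mathcal T_i$ its triples. Let $\chi^{(i)}\in\mathbb R^n$ collect its values $\chi_{l_t}$. Put $W_i=\mathbb E[Z^{(i)}\mid\mathcal I,\Theta]$.

Given $g$, $\Theta$, the triples and the coins, message $i$ depends only on $Z^{(i)}$. The matrices $W_i$ are therefore conditionally independent and centered. Moreover, $W_i$ is independent of $g$ given $\mathcal T_i$. With $\Gamma_i=\mathbb E[\chi^{(i)}\chi^{(i)\top}\mid\mathcal T_i]$, we obtain
$$\mathbb E\|\mathbb E[G\mid\mathcal I]\|^2\le\frac{a^2}{16d'J^2}\sum_i\mathbb E\big[\|\Gamma_i\|_{\rm op}\|W_i\|_F^2\big].$$

*Bound on $W_i$.* Let $Z$ be standard Gaussian, let $E$ be an event, and put $\mu=\mathbb E[Z\mid E]$. Jensen's inequality gives
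$$\exp(\|\mu\|^2)\le\mathbb E[\exp\langle\mu,Z\rangle\mid E]\le\frac{\exp(\|\mu\|^2/2)}{\mathbb P(E)}.$$
Thus $\|\mu\|^2\le2\log(1/\mathbb P(E))$. Averaging over the $2^{kd}$ possible messages gives
$$\mathbb E\big[\|W_i\|_F^2\mid\mathcal T_i\big]\le2kd.\tag{13}$$
For a subset held by the server, the trivial bound $nd$ replaces (13).

*Bound on $\Gamma_i$.* Since $J\ge n$, no index occurs more than $\Lambda^2$ times in $\mathcal T_i$, except with negligible probability. Assume this is so. Given $\mathcal T_i$, the vector $g$ is Gaussian with precision matrix
$$\Pi=I+(h'\Lambda^2\delta)^2\sum_{t\in\mathcal S_i}b_{l_t}b_{l_t}^\top.$$

Let $u=b_l\pm b_{l'}$ with $l\ne l'$. Then $\|u\|^2\ge1$, and (11) gives
$$u^\top\Pi u\le\|u\|^2+(h'\Lambda^2\delta)^2\Big(8\Lambda^2+\frac{4n\Lambda^2}D\Big)\le2\|u\|^2.$$
The conditional variance of $\langle g,u\rangle$ is therefore
$$u^\top\Pi^{-1}u\ge\frac{\|u\|^4}{u^\top\Pi u}\ge\frac12.$$

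The product formula for cosines now gives $|\mathbb E[\chi_l\chi_{l'}\mid\mathcal T_i]|\le\exp(-\Lambda^2/4)$. Every absolute row sum of $\Gamma_i$ is at most $\Lambda^2+n\exp(-\Lambda^2/4)$. Since $\|\Gamma_i\|_{\rm op}\le n$ always, $\mathbb E\|\Gamma_i\|_{\rm op}\le3\Lambda^2$.

Combining the two bounds and using $d\le2d'$,
$$\mathbb E\|\mathbb E[G\mid\mathcal I]\|^2\le\frac{a^2\cdot3\Lambda^2(2mk+n)d}{16d'J^2}\le\frac{a^2}{\Lambda J}.\qquad∎$$
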